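# A SHORT PROOF OF THE BEST CONVEXIFICATION ORDER FOR BINARY EXPANSIONS OF INTEGER VARIABLES

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Owen and Mehrotra: when the bounded integer variables of a mixed-integer linear program are written in base two, sequential convexification produces cuts in the original space earliest if the digits of each variable are taken from highest to lowest. Apart from the facial argument of Balas, which we reproduce, the proof needs only the identity $\{0,a\}+[0,b]=[0,a]+[0,b]$ for $0\leqslant a\leqslant b$. We also deduce their theorem that all digits of a variable are needed to eliminate more than half of its fractional ranges.

*Subject classifications:* Programming, integer: binary expansions, sequential convexification.

## 1. INTRODUCTION

A modeler who replaces a general integer variable by its binary digits must decide which digits to work on first. Owen and Mehrotra (2002) showed that, for sequential convexification, the highest digit should come first. In this paper we derive their result from one fact about sums of intervals.

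The problem under study is

$$\text{minimize } c^Tx \quad\text{subject to}\quad x\in K,\quad x_1,\dots,x_p\in\mathbb Z, \tag{MILP}$$

where $K\subseteq\mathbb R^n$ is a polytope on which $0\leqslant x_j\leqslant M_j$ for $j=1,\dots,p$, and the $M_j$ are positive integers.

The convex hull of a mixed binary set can be generated by convexifying one binary variable at a time (Balas 1979, Balas et al. 1993). Owen and Mehrotra (2002), cited below as OM, asked how soon this process tightens $K$ when it is applied to a binary expansion. Their main theorem (OM Theorem 3, based on OM Theorems 8 and 9) says that descending order within each integer variable is best. A companion result (OM Theorem 11) says that at most half of the fractional ranges of a variable are eliminated until its last digit has been processed.

Later work has compared different expansions. Dash et al. (2018) studied their split closures, and gave instances in which branching on the new variables leads to smaller trees. The work closest to ours, after OM, is that of Aprile et al. (2024). For a broad class of expansions they describe the vertices of the lifted polytope, and they express the number of convexifications needed to remove given fractional ranges as a set covering problem. They solve this problem for the base-two expansion, among others.

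Our proof looks only at the set of values that $x_j$ can take. Each digit contributes a two-point set to this set if it has been convexified, and an interval if it has not. Adding a long interval erases the difference between a shorter interval and its two endpoints. Hence a convexified digit has no effect while a higher digit of the same variable remains free. This argument involves no extreme points and constructs no digit vectors. It also covers orders that interleave the digits of different variables.

Section 2 fixes the notation, and §3 shows the idea on an example. The complete proof of the main theorem is in §4.1. We derive the companion result in §4.2. In §4.3 we treat the full expansion, where the analogous theorem holds if the indicator of the value zero is taken last and can fail otherwise. Section 5 compares the proof with earlier ones.

## 2. BINARY EXPANSION AND SEQUENTIAL CONVEXIFICATION

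### 2.1. The Expansion

Let $k_j=\lfloor\log_2M_j\rfloor$. The linear relaxation of the compact reformulation of MILP is

$$K_B=\Big\{(x,u)\ \Big|\ x\in K,\ \ 0\leqslant u\leqslant 1,\ \ x_j=\sum_{i=0}^{k_j}2^iu_i^j\ \text{ for } j=1,\dots,p\Big\}.$$

We call $u_0^j,\dots,u_{k_j}^j$ the *digits* of $x_j$. Since $M_j\leqslant 2^{k_j+1}-1$, the projection of $K_B$ onto the $x$-space is $K$.

### 2.2. Selection Orders

To *select* the digit $u_i^j$ is to replace the current set $S\subseteq K_B$ by

$$\mathscr C_i^j(S)=\operatorname{conv}\{(x,u)\in S\mid u_i^j\in\{0,1\}\}.$$

An *order* $\sigma$ is any list of distinct digits.¹ Starting from $K_B$, select the first $t$ digits of $\sigma$ in turn, and let $P_t(\sigma)$ be the projection of the resulting set onto the $x$-space. The cuts available after $t$ steps are the inequalities that are valid for $P_t(\sigma)$ but not for $K$.

The *descending version* $\sigma^{\downarrow}$ of $\sigma$ is obtained by replacing, for all $j$ and $s$, the $s$th listed digit of $x_j$ by $u^j_{k_j+1-s}$. Thus the two orders work on the same integer variable at every step.

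For $I\subseteq\{0,\dots,k_j\}$, define the *value set*

$$T_j(I)=\sum_{i\in I}\{0,2^i\}+\sum_{i\in\{0,\dots,k_j\}\setminus I}[0,2^i], \tag{1}$$

where $A+B=\{a+b\mid a\in A,\ b\in B\}$. This is the set of values of $\sum_i2^iu_i^j$ when the digits indexed by $I$ are binary and the others range over $[0,1]$.

## 3. VALUE SETS FOR AN EXAMPLE MILP

The example of OM has $p=n=2$, $k_1=k_2=2$, and

$$K=\{x\geqslant0\mid 3x_1+5x_2\leqslant20,\ \ 5x_1+3x_2\leqslant20\}.$$

Its value sets are as follows.

| Selected indices $I$ | $T_j(I)$ |
|---|---|
| $\emptyset,\ \{0\},\ \{1\},\ \{0,1\}$ | $[0,7]$ |
| $\{2\},\ \{0,2\}$ | $[0,3]\cup[4,7]$ |
| $\{1,2\}$ | $[0,1]\cup[2,3]\cup[4,5]\cup[6,7]$ |
| $\{0,1,2\}$ | $\{0,1,\dots,7\}$ |

In the second row, selecting $u_0^j$ makes no difference because $u_1^j$ is still free: $\{0,1\}+[0,2]=[0,3]$. The next section shows that this always happens, and that the value sets determine the projection.

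The only fractional extreme point of $K$ is $(2.5,2.5)$, and $2.5$ belongs to the value sets in the first three rows. So no order yields a cut before it has selected all three digits of $x_1$ or all three digits of $x_2$.

## 4. PROPERTIES OF THE SELECTION ORDER

### 4.1. Descending Order Is Best

At a given step, call a selected digit $u_i^j$ *idle* if some digit $u_m^j$ with $m>i$ has not yet been selected. The main result is the following.

**Theorem 1.** *Let $\sigma$ be any order, and let $t$ be at most its length.*

*(a) $P_t(\sigma)$ equals the projection obtained by selecting only those of the first $t$ digits of $\sigma$ that are not idle after step $t$.*

*(b) $P_t(\sigma^{\downarrow})\subseteq P_t(\sigma)$.*

Two observations suffice for the proof. The first is the facial argument of Balas (1979), followed by a projection.

**Proposition 2.** *Suppose that, for each $j$, the selected digits of $x_j$ are those indexed by $I_j$. Whatever the order of selection, the projection of the resulting set is*

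$$\operatorname{conv}\{x\in K\mid x_j\in T_j(I_j)\ \text{ for } j=1,\dots,p\}. \tag{2}$$

**Proof.** Let $V\subseteq K_B$. Since $0\leqslant u_i^j\leqslant1$ on $V$, a convex combination of points of $V$ with positive weights has $u_i^j=0$ (or $1$) only if all these points do. Hence

$$\mathscr C_i^j(\operatorname{conv}V)=\operatorname{conv}\{(x,u)\in V\mid u_i^j\in\{0,1\}\}.$$

Applying this at each step, beginning with $V=K_B$, we obtain the convex hull of the points of $K_B$ whose selected digits are binary. By (1), these points project onto the set in braces in (2), and projection commutes with taking convex hulls. □

**Lemma 3.** *If $0\leqslant a\leqslant b$, then $\{0,a\}+[0,b]=[0,a]+[0,b]$.*

**Proof.** The left side is $[0,b]\cup[a,a+b]$, which is $[0,a+b]$ because $a\leqslant b$. □

**Proof of Theorem 1.** (a) Let $I_j$ index the digits of $x_j$ selected in the first $t$ steps. If all digits of $x_j$ are selected, none is idle. Otherwise let $m$ be the largest index not in $I_j$. The sum (1) contains the term $[0,2^m]$. By Lemma 3, each term $\{0,2^i\}$ with $i<m$ can in turn be replaced by $[0,2^i]$ without changing the sum. Therefore

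$$T_j(I_j)=T_j(\{m+1,\dots,k_j\}). \tag{3}$$

The indices on the right are those of the nonidle selected digits, so (a) follows from (2).

(b) The nonidle selected digits of $x_j$ are its $h$ highest digits, for some $h\leqslant|I_j|$. In the same $t$ steps, $\sigma^{\downarrow}$ selects its $|I_j|$ highest digits, which include these. Selecting more digits can only shrink (2), so (b) follows from (a). □

We now read off the statements of OM. Suppose first that only digits of one variable $x_j$ are selected. If $u^j_{k_j}$ is not among them, they are all idle, and by (a) the projection is $K$. This is OM Theorem 8. If $u_{k_j}^j,\dots,u_{k_j-\delta}^j$ is the longest run of selected digits starting from the top, then by (a) this run alone gives the same projection. This is OM Theorem 9.

Next suppose, as in OM Theorem 3, that $\sigma$ lists all digits of $x_{j_1}$, then all digits of $x_{j_2}$, and so on. Then

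$$\sigma^{\downarrow}=\big(u^{j_1}_{k_{j_1}},\dots,u^{j_1}_0,\ \ u^{j_2}_{k_{j_2}},\dots,u^{j_2}_0,\ \ \dots,\ \ u^{j_p}_{k_{j_p}},\dots,u^{j_p}_0\big). \tag{4}$$

By (b), every cut that is available after $t$ steps of $\sigma$ is available after $t$ steps of (4). So the first cut, and likewise any prescribed cut, is obtained earliest by an order of the form (4) for some permutation $(j_1,\dots,j_p)$. This is OM Theorem 3.

### 4.2. Eliminating Fractional Ranges

An extreme point $\bar x$ of $K$ is not a convex combination of other points of $K$. By (2), it therefore survives in the projection if and only if $\bar x_j\in T_j(I_j)$ for every $j\leqslant p$. For an integer $a$, we accordingly say that the range $a-1<x_j<a$ is *eliminated* by the selected digits of $x_j$ if it is disjoint from $T_j(I_j)$.

**Theorem 4.** *Suppose that some digit of $x_j$ is not selected, and let $m$ be the largest index of such a digit. For an integer $a$ with $1\leqslant a<2^{k_j+1}$, the range $(a-1,a)$ is eliminated if $2^{m+1}$ divides $a$, and is contained in $T_j(I_j)$ otherwise. In particular, for any $N<2^{k_j+1}$, at most half of the ranges $(0,1),\dots,(N-1,N)$ are eliminated.*

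**Proof.** By (3) and (1),

$$T_j(I_j)=[0,\,2^{m+1}-1]+2^{m+1}\{0,1,\dots,2^{k_j-m}-1\}.$$

The gaps in this set are the stated ranges. Exactly $\lfloor N/2^{m+1}\rfloor\leqslant N/2$ of them are among the first $N$. □

This proves OM Theorem 11, whether ranges are counted up to $N=2^{k_j+1}-1$, as there, or up to $N=M_j$. Once every digit of $x_j$ is selected, the value set consists of integers and all ranges are eliminated.

### 4.3. The Full Expansion

The full expansion of Sherali and Adams (1999) has the relaxation

$$x_j=\sum_{i=0}^{M_j}i\,v_i^j,\qquad \sum_{i=0}^{M_j}v_i^j=1,\qquad v^j\geqslant0.$$

We define orders and idle variables as before, with $v$ and $M_j$ in place of $u$ and $k_j$. OM Theorem 12, whose proof is left to the reader, asserts that descending order is again best. As a statement about every $K$, it needs a restriction.

**Proposition 5.** *For the full expansion, Theorem 1 holds for every order in which no $v_0^j$ is selected before all of $v_1^j,\dots,v_{M_j}^j$. Without this restriction, part (b) fails for some instances.*

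**Proof.** If the variables indexed by $I_j$ are binary, then either one of them equals $1$ or all of them vanish. So Proposition 2 holds, by the same proof, with

$$T_j(I_j)=I_j\cup\operatorname{conv}(\{0,\dots,M_j\}\setminus I_j).$$

Suppose that $m$ is the largest unselected index. The restriction gives $0\notin I_j$, so $T_j(I_j)=[0,m]\cup\{m+1,\dots,M_j\}$. This establishes (3), and the rest of the proof of Theorem 1 is unchanged.

For the second claim, take $n=p=1$, $M_1\geqslant2$, and $K=[\tfrac12,M_1]$. Selecting $v_0^1$ gives the projection $[1,M_1]$, whereas selecting $v_{M_1}^1$ gives $K$. □

## 5. COMPARISON WITH EARLIER PROOFS

The proof in OM starts from the facial property of Balas and then takes three further steps:

1. Extreme points of a projection are lifted by a linear programming argument (OM Lemma 5 and Corollary 6).
2. The gaps in the values of $x_j$ are located by induction on the number of selected digits (OM Lemma 7).
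3. A digit vector is constructed over each extreme point, with two cases in each of OM Theorems 8 and 9.

We keep the facial property and need none of these steps. Formula (2) makes extreme points unnecessary. Lemma 3 shows that two value sets are equal without determining either one, so the gaps play no part in Theorem 1.

The closest precursor of Lemma 3 is the third step, in which the digits below a free digit are set all to zero or all to one. That construction requires each weight to be at least the sum of the smaller ones. Our proof compares two weights at a time and uses nothing about $2^i$ except that it is positive and nondecreasing in $i$. Theorem 1 therefore holds, with the same proof, for any expansion $x_j=\sum_iw_i^ju_i^j$ with $0<w_0^j\leqslant\dots\leqslant w_{k_j}^j$ and no other constraints on the digits than $0\leqslant u\leqslant1$. For instance, take the weights $1,2,3,4$ and leave only the last digit free. The all-or-nothing choice reaches $[0,4]\cup[6,10]$, while Lemma 3 gives the whole value set $[0,10]$.

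Aprile et al. (2024) address a more general question, and their route is correspondingly longer. It passes through a description of the vertices of the lifted polytope, an analysis of the edges of the expansion polytope, and a set covering problem. The divisibility criterion in Theorem 4 is not new: it is implicit in OM and corresponds to the rank formula of Aprile et al. for the base-two expansion. They also give an elementary proof of Balas's theorem by tracking vertices, and the first part of our Proposition 2 is the same argument for an arbitrary generating set.

The fact behind Lemma 3, that an interval and a short translate of it form one interval, is classical in the study of subset sums (Kakeya 1914, Brown 1961). Our contribution is the observation that it accounts for the entire ordering theorem.

## 6. CONCLUSIONS

In the compact reformulation, the projection at every stage of sequential convexification is determined by one sum of intervals and two-point sets for each integer variable. In that sum, a free digit cancels the effect of every selected digit below it. This yields both the best selection order and the need for all digits. The results concern convexification on individual digits. They give no bounds on the size of branch-and-bound trees or on the strength of more general disjunctions.

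## ENDNOTE

1. The procedure in OM selects only digits that are fractional at some extreme point of the current set. Selecting any other digit leaves that set unchanged, so we allow all digits.
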